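# Selecting Non-uniform Randomization Factors from Randomized Data

Claude

*Autonomous unpublished manuscript*

**Abstract**

Giving each item its own randomization factor improves mining accuracy, but a weakly randomized item may disclose a sensitive item that is correlated with it. Whether a choice of factors is safe therefore depends on the very data being protected.

We show that the choice can be made from randomized data alone, for any data distribution and any finite family of attacks, given a safe starting point. The main step is to determine what higher factors are worth. For $d$ items with factors $p_i$, put $\theta_i=\arcsin(2p_i-1)$, and let $D$ be the Euclidean length of an increase in $\theta$. Predicting a worst-case bounded statistic of the less randomized data, to fixed accuracy, takes $\exp((\pi^2/4+o(1))D^2)$ records of the more randomized data, provided that $D^2\gg\ln^3d$ and each $\theta_i$ increases by $o(\sin2\theta_i)$. It follows that a collector with $n$ respondents who safely raises $\theta$ along a segment of length $\Lambda$ needs $(\pi/2+o(1))\Lambda/\sqrt{\ln n}$ rounds in the worst case, and that this many suffice. This count assumes $\ln^3d\ll\ln n\ll\Lambda^2$, starting factors bounded away from $1/2$, at most $2^{\mathrm{poly}(d)}$ attacks, and tolerance and failure probability $1/d$. The bounds concern records and rounds, not running time.

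## 1 Motivation

In privacy preserving association rule mining, each respondent flips the bits of a transaction at random before reporting it. Xia, Yang, Chi and Muntz [22] allowed every item its own randomization factor. They gave the support estimator RE and proved that raising a factor never increases its variance. They left open how to select factors that respect people's concerns without being needlessly conservative.

The question appears circular. An insensitive item may be reported accurately only if it does not give away a sensitive one. That depends on the associations among the items, which the collector has yet to discover. Trial and error is unacceptable, since the respondents in a failed trial have already been exposed.

The collector must therefore use data gathered under the present factors to predict what an attacker could do under higher ones. We determine how far such a prediction can reach. This also quantifies the benefit established in [22], because it tells us how many conservative records can replace one less conservative record.

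We make three contributions.

1) We give an algorithm WE (Weighted Extrapolation) that predicts any bounded statistic under higher factors. For factors bounded away from $1/2$, its cost is exponential in the squared $\ell_2$ length $D^2$ of the increase. The direct extension of RE is exponential in the $\ell_1$ length.

2) We prove that the exponent $\pi^2D^2/4$ of WE is asymptotically optimal, including the constant. This holds for every pair of non-uniform settings in which each item moves by a small relative amount and $D^2\gg\ln^3d$.

3) We give protocols that select the factors safely against any finite family of attacks. For protocols that move along a prescribed segment, we find the optimal number of rounds with its leading constant, in the range stated in the abstract. For raising all factors from 0.7 to 0.9, we show that unrestricted protocols also need order $\sqrt{d/\ln(nd)}$ rounds.

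Section 2 reviews earlier work and Section 3 defines the problems. Section 4 examines the direct extension of RE. Section 5 presents WE, Section 6 proves its optimality, and Section 7 applies it to selection. Section 8 concludes. The longer constructions are in the appendix.

## 2 Related Work

The privacy measures of [19] and [9] depend on supports in the true data, which must be estimated or bounded before the randomization is chosen. The amplification condition of [8] removes this dependence, but protects the whole record at one level. Inference through correlated attributes is studied in [12], [2] and [14], with guarantees expressed through the prior or bounds on its dependence. In [7], a mechanism is designed from a sample of unrandomized records. We assume neither a bound on dependence nor a clean sample.

Gradual release [15] lowers the noise on data already released, but does not determine when this is safe against inference. Enlarging a certified region step by step is the principle of safe exploration [20].

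Adding further noise and extrapolating backwards is the SIMEX method [3], adapted to misclassification in [16]. Complex analysis was brought to population recovery in [17]. For uniform bit flips, [4] and [18] determine the cost of estimating the probability of one true record, up to a constant factor in the exponent. Our problem concerns arbitrary statistics and two arbitrary noise levels, and we know of no earlier sharp bound for it. Extrapolation of analytic functions from perturbed values is treated in [5].

Several of our tools are classical. The weights in WE come from a Carleman formula [1]. The lower bounds use random codes that are decodable at one noise level and invisible at another [21], [13]. Such codes give the order of the exponent. To obtain the constant, we perturb the codewords using the coefficients of a specially designed polynomial.

## 3 Problem Definition

There are $d\ge2$ items. Respondents hold independent records $X\in\{0,1\}^d$ from an unknown distribution $\mu$. Item $i$ is kept with probability $p_i\in(1/2,1]$ and flipped otherwise. The result is the randomized record $Y$.

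**Definition 1** The **angle** of item $i$ is $\theta_i=\arcsin(2p_i-1)$, and its **correlation** is $\sin\theta_i$. The vector $\theta$ is a **profile**. Its transition matrix is
$$\mathbb P_\theta=\bigotimes_{i=1}^d\frac12\begin{pmatrix}1+\sin\theta_i&1-\sin\theta_i\\1-\sin\theta_i&1+\sin\theta_i\end{pmatrix}.$$
For two profiles $\theta,\theta'$, put
$$\delta_i=\max(\theta_i'-\theta_i,0),\qquad D=\|\delta\|_2,\qquad r=\max_i\delta_i/\theta_i.\qquad\square$$

Profiles are compared coordinatewise, and $E_\theta$ denotes expectation under $\theta$. For a matrix, $\|\cdot\|$ is the norm induced by $\ell_1$. Correlations multiply when flips are composed. So further flips turn a record with profile $\theta$ into one with any smaller profile. Changing one item at a time also gives
$$\|\mathbb P_\theta-\mathbb P_{\theta'}\|\le\|\theta-\theta'\|_1.\tag{1}$$

**Definition 2** The **prediction cost** $N_\gamma(\theta,\theta')$ is the least $n$ with the following property. For every $f:\{0,1\}^d\to[0,1]$, some estimator uses $n$ records with profile $\theta$ and, for every $\mu$, returns $E_{\theta'}f(Y)$ within $\gamma$ with probability at least $2/3$. □

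**Definition 3** A **concern** consists of an item $i$ and a function $\varphi:\{0,1\}\times\{0,1\}^d\to[-1,1]$. Given a nonempty finite family $\Phi$ of concerns, the **excess** of a profile is
$$\mathrm{Ex}(\theta)=\max_{(i,\varphi)\in\Phi}\ \max_{0\le\theta''\le\theta}E_{\theta''}\varphi(X_i,Y).$$
The profile is **safe** if $\mathrm{Ex}(\theta)\le0$. □

For example, $\varphi(x,y)=(x-0.8)\mathbf 1\{y\in F\}-0.001$ says that the rule "$Y\in F\Rightarrow X_i=1$" has confidence at most 80%, up to a small slack. This is a version of the privacy breaches of [9]. Our bounds depend on $\ln|\Phi|$, so $F$ may range over all itemsets or all circuits of a given polynomial size.

The inner maximum allows the attacker to add noise. It makes the excess monotone. By (1), the excess is also 1-Lipschitz in $\ell_1$.

**Definition 4** A **selection protocol** is given $\Phi$, a start $\theta^0$ and a goal $\theta^1\ge\theta^0$. In each round it assigns profiles to fresh respondents, based on earlier rounds, and receives their randomized records. Finally it outputs a profile. The protocol is **$(\gamma,\beta)$-correct** if, for every $\mu$ under which $\theta^0$ is safe, the following hold with probability at least $1-\beta$:

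- every assigned profile is safe, and so is the output;
- the output is $\theta^1$ or has excess at least $-\gamma$.

It is **straight** if all these profiles always lie on the segment from $\theta^0$ to $\theta^1$. □

We write $a=\min_i\theta_i^0$ and $\Lambda=\|\theta^1-\theta^0\|_2$, and take $\gamma,\beta\in(0,1/2)$. A safe start is a mild requirement. If the concerns hold with margin $2\gamma$ when $Y$ is pure noise, then the profile with all angles $\gamma/d$ has excess at most $-\gamma$.

## 4 Extending RE to Select the Factors

A concern refers to a true value $X_i$ that the collector never sees. The one-item case of RE removes this reference.

**Proposition 1** *Let $\tau\in(0,1)$, and let all angles of $\theta'$ be at least $a$. There is a family $\mathcal F$ of at most $|\Phi|(3d/\tau)^d$ functions, each bounded in absolute value by $2/a$, such that for every $\mu$,*
$$\Big|\mathrm{Ex}(\theta')-\max_{f\in\mathcal F}E_{\theta'}f(Y)\Big|\le\tau .$$

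*Proof.* By (1), restricting the angles of $\theta''$ to multiples of $\tau/d$ costs at most $\tau$. Fix such a $\theta''\le\theta'$ and a concern $(i,\varphi)$. Let $\bar\varphi(x,y_{-i})$ be the mean of $\varphi(x,Y'')$, where $Y''_i$ is $x$ randomized at angle $\theta_i''$, and $Y''_{-i}$ results from $y_{-i}$ by the further flips that lead from $\theta'$ to $\theta''$. Put
$$f(y)=\sum_{x\in\{0,1\}}\bar\varphi(x,y_{-i})\,\frac{\mathbf 1\{y_i=x\}-(1-p_i')}{2p_i'-1}.$$
Given $X$, the fraction is independent of $Y_{-i}$ and has mean $\mathbf 1\{X_i=x\}$. Hence $E_{\theta'}f(Y)=E_{\theta''}\varphi(X_i,Y)$. Also $|f|\le1/\sin a\le2/a$. ∎

The direct way to predict $E_{\theta'}f$ is to invert the randomization, as RE does, and then apply $\mathbb P_{\theta'}$. This unbiased estimator magnifies the range of $f$ by at most
$$\|\mathbb P_{\theta'}\mathbb P_\theta^{-1}\|=\prod_i\max(1,\sin\theta_i'/\sin\theta_i).\tag{2}$$
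If many rounds are allowed, this already finds a safe profile in which no factor can be raised for free. Fix $\kappa\in(0,1)$, and let $\theta^{+j}$ be $\theta$ with $\theta_j$ replaced by $\min(\theta_j+\kappa,\theta^1_j)$.

**Proposition 2** *Suppose $\mathrm{Ex}(\theta^0)\le-\gamma$. There is a protocol with $O(d/\kappa)$ rounds and $\mathrm{poly}(d,1/a,1/\gamma,1/\kappa,\ln(|\Phi|/\beta))$ respondents that, with probability $1-\beta$, assigns only safe profiles and outputs $\theta$ with the following property. For some $\lambda\in[-\gamma,0]$,*
$$\mathrm{Ex}(\theta)\le\lambda<\mathrm{Ex}(\theta^{+j})\quad\text{whenever }\theta_j<\theta_j^1 .$$

*Proof.* At most $M=3d/\kappa$ raises are possible. Put $\tau=\gamma/(5M)$. At the current profile $\theta$, estimate $\mathrm{Ex}(\theta)$ and every $\mathrm{Ex}(\theta^{+j})$ within $\tau$. The product (2) is at most $2/a$ here, so Proposition 1 and Hoeffding's inequality give the stated cost.

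Raise any one item with $\theta_j<\theta_j^1$ whose estimates satisfy
$$\widehat{\mathrm{Ex}}(\theta^{+j})\le\max(\widehat{\mathrm{Ex}}(\theta),-\gamma)+2\tau,$$
and stop if there is none. The quantity $\lambda=\max(\mathrm{Ex}(\theta),-\gamma)$ starts at $-\gamma$ and grows by at most $4\tau$ per raise, so it stays negative. On stopping, every remaining item has $\mathrm{Ex}(\theta^{+j})>\lambda$. ∎

Each round is a new survey, so rounds are expensive. For $\theta'\ge\theta$, the factor (2) is attained by the parity function. With $n$ records, the direct estimator therefore supports only steps for which (2) is about $\sqrt n$ or less. Going from 0.7 to 0.9 in this way takes order $d/\ln n$ rounds.

## 5 The WE Algorithm

The improvement comes from the behavior of $\mathbb P_\theta$ at complex angles.

**Proposition 3** *For $\theta\in\mathbb C^d$, we have $\|\mathbb P_\theta\|=\prod_i\cosh(\operatorname{Im}\theta_i)\le\exp(\|\operatorname{Im}\theta\|_2^2/2)$.*

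*Proof.* Since $1\pm\sin z=(\cos\frac z2\pm\sin\frac z2)^2$, the parallelogram law gives
$$\tfrac12\big(|1+\sin z|+|1-\sin z|\big)=|\cos\tfrac z2|^2+|\sin\tfrac z2|^2=\cosh(\operatorname{Im}z).$$
Absolute column sums multiply under tensor products. ∎

We will write $\mathbb P_{\theta'}$ as a weighted average of transition matrices. Some have real angles below $\theta$ and can be simulated. The others receive weights so small that they can be dropped.

On the half-plane $\operatorname{Re}\zeta>0$, define
$$\psi(\zeta)=\frac1\pi\int_{-1}^1\frac{-it}{\zeta-it}\,dt=\frac1\pi\int_{-1}^1\frac{t^2\,dt}{\zeta^2+t^2}=\frac2\pi\Big(1-\zeta\arctan\frac1\zeta\Big).$$
The first form shows that $\operatorname{Im}\psi$ is the Poisson integral of $-t\,\mathbf 1\{|t|<1\}$. So $|\operatorname{Im}\psi|\le1$, and on the boundary
$$\operatorname{Im}\psi(is)=-s\quad(|s|<1),\qquad-\frac{2}{3\pi(s^2-1)}\le\psi(is)<0\quad(|s|>1).\tag{3}$$

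By further flips, replace $\theta$ with $\min(\theta,\theta')$, so that $\theta'=\theta+\delta$. We may assume $D>0$. Fix $\xi\in(0,1/4]$ and put
$$\theta(\zeta)=\theta+\frac{\psi(\zeta)}{\psi(\xi)}\,\delta,\qquad s_0=\sqrt{1+r}.$$
Then $\theta(\xi)=\theta'$. We have $\psi(\xi)\ge2/\pi-\xi>2/(3\pi)$, so (3) gives
$$0\le\theta(is)\le\theta\quad\text{for }|s|>s_0.$$

Let $S$ have the Cauchy density $\xi/(\pi(\xi^2+s^2))$, and put $\omega=\Pr(|S|>s_0)=\frac2\pi\arctan(\xi/s_0)$. Define
$$A=\frac1\omega\Big[(1-\omega)\ln\frac1\gamma+\frac{\xi D^2}{2\psi(\xi)}\Big],\qquad
m(s)=\begin{cases}A,&|s|>s_0,\\[2pt] \ln\gamma-\dfrac{D^2s^2}{2\psi(\xi)^2}\mathbf 1\{|s|<1\},&|s|\le s_0.\end{cases}$$
Since $E[S^2\mathbf 1\{|S|<1\}]=\xi\psi(\xi)$, we have $E\,m(S)=0$. Finally, let
$$Q(\zeta)=\exp\Big(\frac1\pi\int_{\mathbb R}\Big[\frac1{\zeta-is}-\frac{is}{\xi^2+s^2}\Big]m(s)\,ds\Big).$$
Here $\ln|Q|$ is the Poisson integral of $m$. Thus $Q$ is bounded and analytic, $|Q(is)|=e^{m(s)}$ almost everywhere, and $Q(\xi)=1$.

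**Algorithm WE.** Process each randomized record independently.

1. Draw $S$. If $|S|\le s_0$, give the record weight $W=0$.
2. Otherwise, flip it further so that its profile becomes $\theta(iS)$, and give it weight $W=\operatorname{Re}Q(iS)$.

To predict $E_{\theta'}f(Y)$, average $Wf(\widetilde Y)$ over all the resulting records $\widetilde Y$. The weighted dataset does not depend on $f$.

**Theorem 1.** *For all profiles $\theta,\theta'$, every $\mu$ and every $f$ with $|f|\le1$, the bias of WE is at most $\gamma$. Its weights satisfy $|W|\le e^A$, where*
$$A\le\sqrt{1+r}\,\Big[(1+4\xi)\frac{\pi^2D^2}{8}+\frac2\xi\ln\frac1\gamma\Big].$$

*Proof.* By Proposition 3, the entries of $Q(\zeta)\mathbb P_{\theta(\zeta)}$ are bounded analytic functions. Such a function is the Poisson integral of its boundary values [11]. Evaluating at $\xi$ gives
$$\mathbb P_{\theta'}=E\big[Q(iS)\,\mathbb P_{\theta(iS)}\big].$$
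When $|S|\le s_0$, the matrix in brackets has norm at most $\gamma$, by (3), Proposition 3 and the choice of $m$. Drop these terms and take real parts. This yields
$$\big\|\mathbb P_{\theta'}-E[W\,\mathbb P_{\theta(iS)}]\big\|\le\gamma,$$
which is the bias bound.

To bound $A$, use $\arctan x\ge x-x^3/3$ and $\psi(\xi)\ge\frac2\pi(1-\frac{\pi\xi}2)$. We get
$$\frac1\omega\le\frac{\pi s_0}{2\xi(1-\xi^2/3)}\le\frac{2s_0}\xi,\qquad
\frac{\xi}{2\psi(\xi)\omega}\le\frac{\pi^2s_0}{8(1-2\xi)}\le(1+4\xi)\frac{\pi^2s_0}8 .\qquad∎$$

Taking $\xi$ small and applying Hoeffding's inequality gives the following.

**Corollary 1** *For every $\eta>0$ there are $c,C>0$ such that, if $r\le c$, then*
$$\exp\big((1+\eta)\pi^2D^2/4\big)\,\gamma^{-C}\ln(2|\mathcal F|/\beta)$$
*records with profile $\theta$ suffice to predict $E_{\theta'}f(Y)$ within $\gamma$ for all $f$ in a finite family $\mathcal F$ of $[-1,1]$-valued functions, with probability $1-\beta$.*

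For example, start with all factors 0.7 and raise every angle by $1/\sqrt d$. Then $D=1$, and WE needs $O(1)$ records at fixed accuracy. The factor (2) is $\exp(\Theta(\sqrt d))$.

The corollary also applies to other mining tasks. Suppose $\mu$ lies in a known finite class $\mathcal M$, and an algorithm needs $k$ records with profile $\theta'$. Following [23], predict within $1/(200k)$ the probabilities of all sets $\{\mathbb P_{\theta'}\nu>\mathbb P_{\theta'}\nu'\}$ with $\nu,\nu'\in\mathcal M$. Any member of $\mathcal M$ consistent with these predictions generates $k$ records within total variation $1/100$ of real ones. For $r\le c$, this costs $\exp((1+\eta)\pi^2D^2/4)\,\mathrm{poly}(k)\ln(2|\mathcal M|)$ conservative records.

## 6 The Benefit of Higher Randomization Factors

We now show that no estimator has a better exponent. The core is the case of equal factors, which is proved in Appendices A and B.

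**Lemma 1.** *For every $\eta\in(0,1)$ there are $c,C>0$ such that the following holds. Let $b\le d$ and $0<\rho<\rho'\le1$. Let $\mathbb P,\mathbb P'$ randomize $b$ items with common correlations $\rho,\rho'$. Put*
$$\sigma^2=b(1-\rho^2)/4,\qquad D_0=b(\rho'-\rho)/(2\sigma).$$
*If $C\ln d\le D_0^2\le c\rho^2\sigma^2$, then there are a real vector $\Delta$ and a positive distribution $B$ on $\{0,1\}^b$ such that $\Delta$ has sum zero, $\|\Delta\|_1=1$, and*
$$\|\mathbb P'\Delta\|_1\ge1-\frac\eta d,\qquad\sum_y\frac{(\mathbb P\Delta)(y)^2}{(\mathbb PB)(y)}\le\exp\big(-(1-\eta)\pi^2D_0^2/4\big).$$

**Theorem 2.** *For every $\eta\in(0,1)$ there are $c,C>0$ such that the following holds. Suppose*
$$\delta_i\le c\sin2\theta_i\ \text{ for all }i,\qquad D^2\ge C\ln^3d.\tag{4}$$
*Then there are distributions $\mu_+,\mu_-$ with*
$$\mathrm{TV}(\mathbb P_{\theta'}\mu_+,\mathbb P_{\theta'}\mu_-)\ge1-\eta,\qquad
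\chi^2(\mathbb P_\theta\mu_+\,\|\,\mathbb P_\theta\mu_-)\le\exp\big(-(1-\eta)\pi^2D^2/4\big).$$

*Proof.* Put $\varepsilon=\eta/100$ and take $c\le\varepsilon$. We apply Lemma 1, with parameter $\varepsilon$, to blocks of nearly identical items.

Set aside the items with $\delta_i<1/d$. They contribute at most 1 to $D^2$. For the other items, (4) places $\sin\theta_i$, $\cos\theta_i$ and $\delta_i$ in $[1/d,1]$. Partition them into $O(\varepsilon^{-2}\ln^2d)$ blocks, within each of which these three quantities vary by a factor of at most $1+\varepsilon$.

Consider a block of $b$ items, with smallest angle $\theta_*$ and smallest increase $\delta_*$. Put $\rho=\sin\theta_*$. As part of generating the true data, flip item $i$ with correlation $\rho/\sin\theta_i$. Under $\theta$, every item then has overall correlation $\rho$. We have $\cos\theta_i'\ge(1-2c)\cos\theta_i$, so under $\theta'$ its overall correlation is
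$$\rho+\frac{\rho}{\sin\theta_i}(\sin\theta_i'-\sin\theta_i)\ \ge\ \rho':=\rho+(1-4\varepsilon)\delta_*\cos\theta_* .$$
For this pair, $D_0=(1-4\varepsilon)\delta_*\sqrt b$. Hence $D_0^2\ge(1-10\varepsilon)\sum_{i\in\text{block}}\delta_i^2$. Also $D_0\le4c\rho\sigma$, because $4\rho\sigma=\sqrt b\sin2\theta_*$.

So for small $c$, Lemma 1 applies unless $D_0^2=O_\varepsilon(\ln d)$. Set aside those blocks as well. For large $C$, the remaining blocks satisfy $\sum D_0^2\ge(1-11\varepsilon)D^2$.

Let $\Delta$ and $B$ be the tensor products of the vectors given by the lemma, after the preliminary flips. Use the uniform distribution on the items set aside. Both quantities in the lemma are multiplicative, and lowering correlations to $\rho'$ can only decrease an $\ell_1$ norm. Therefore
$$1-\varepsilon\le\|\mathbb P_{\theta'}\Delta\|_1\le\|\Delta\|_1\le1,\qquad
\sum_y\frac{(\mathbb P_\theta\Delta)(y)^2}{(\mathbb P_\theta B)(y)}\le e^{-(1-12\varepsilon)\pi^2D^2/4}.$$

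Let $\Delta_\pm$ be the positive and negative parts of $\Delta$, and put
$$\mu_\pm=\varepsilon B+2(1-\varepsilon)\Delta_\pm/\|\Delta\|_1 .$$
These are distributions because $\Delta$ has sum zero. Their total variation under $\theta'$ is at least $(1-\varepsilon)^2$. Their $\chi^2$ divergence under $\theta$ is at most $4/\varepsilon$ times the last sum. ∎

**Theorem 3.** *For every $\gamma\in(0,1/2)$ and $\eta\in(0,1)$ there are $c,C>0$ such that (4) implies*
$$(1-\eta)\frac{\pi^2}4D^2\le\ln N_\gamma(\theta,\theta')\le(1+\eta)\frac{\pi^2}4D^2 .$$
*For increases of any size, if all $\theta_i\ge a>0$ and $D^2\ge C'\ln^3d$, then $\ln N_\gamma(\theta,\theta')=\Theta(D^2)$. Here $C'$ and the implied constants depend only on $a$ and $\gamma$.*

*Proof.* Condition (4) gives $r\le2c$, so Corollary 1 yields the upper bound.

For the lower bound, apply Theorem 2 with a parameter below both $\eta/2$ and $1-2\gamma$. Let $f$ indicate the set where $\mathbb P_{\theta'}\mu_+>\mathbb P_{\theta'}\mu_-$. Its two means differ by more than $2\gamma$, so a predictor distinguishes the distributions with advantage $1/3$. Pinsker's inequality and $\mathrm{KL}\le\chi^2$ then force $n\chi^2\ge2/9$.

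For the last claim, use Theorem 1 with $r\le\pi/(2a)$. In the other direction, $\delta_i\le\pi/2-\theta_i=O_a(\sin2\theta_i)$. So Theorem 2 applies after $\delta$ is shrunk by a constant factor. Restoring $\delta$ can only increase the total variation. ∎

## 7 The Number of Rounds Needed for Selection

### 7.1 Straight protocols

Theorem 3 says that $n$ records let the collector see a distance of about $\frac2\pi\sqrt{\ln n}$ ahead. This determines the optimal number of rounds. Put
$$R=\frac\pi2\cdot\frac{\Lambda}{\sqrt{\ln n}}.$$

**Theorem 4.** *For every $\eta\in(0,1)$ there are $C,\beta_0>0$ such that the following hold for all $\theta^0\le\theta^1$.*

*(a) Let $Z=d\ln(e|\Phi|/\beta)/(a\gamma)$. If $n\ge Z^C$, there is a straight $(\gamma,\beta)$-correct protocol with at most $n$ respondents and at most $(1+\eta)R+C\ln(4/a)$ rounds.*

*(b) Suppose $\ln n\ge C\ln^3d$ and $\Lambda\ge C\sqrt{\ln n}$. There is a family of at most $\sqrt d$ concerns for which every straight $(1/d,\beta_0)$-correct protocol with at most $n$ respondents uses at least $(1-\eta)R$ rounds in expectation, on a distribution under which every profile is safe.*

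*Proof.* Assume $\Lambda>0$. Write $v=(\theta^1-\theta^0)/\Lambda$ and $\theta[t]=\theta^0+tv$.

(a) Take $c$ from Corollary 1 and put $h=\frac2\pi\sqrt{\ln n}/(1+\eta)$. At position $t$, consider a step of length
$$h_t=\min\{h,\ c(t+a\Lambda/2),\ \Lambda-t\}.$$
Since $v_i\le2/\Lambda$, we have $\theta_i[t]\ge(t+a\Lambda/2)v_i$. So this step has $r\le c$.

Divide the step into the fewest equal pieces of length at most $\gamma/(2\sqrt d)$. The excess changes by at most $\gamma/2$ across a piece. In one round, collect records with profile $\theta[t]$. Use Proposition 1 and WE to estimate the excess at the right endpoint of every piece within $\gamma/4$.

If all estimates are at most $-\gamma/4$, move to $t+h_t$, which is safe, and output $\theta^1$ on reaching it. Otherwise, output the left endpoint of the first piece with a larger estimate. That point is safe and has excess at least $-\gamma$.

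There are at most $\Lambda/h=(1+\eta)R$ steps of length $h$. A step of the second kind multiplies $t+a\Lambda/2$ by $1+c$, so there are $O_\eta(\ln(4/a))$ of those. There is at most one step of the third kind.

In total we make $Z^{O_\eta(1)}$ estimates. By Corollary 1, all are accurate with probability $1-\beta$ using
$$e^{(1+\eta)\pi^2h^2/4}Z^{O_\eta(1)}=n^{1/(1+\eta)}Z^{O_\eta(1)}\le n$$
respondents.

(b) Put $\varepsilon=\beta_0=\eta/20$ and $h=(1+2\varepsilon)\frac2\pi\sqrt{\ln n}$. Let $t_1,\dots,t_J$ be the points $\varepsilon\Lambda,\ \varepsilon\Lambda+\varepsilon h,\dots$ up to $(1-\varepsilon)\Lambda$. Since $\Lambda\le\frac\pi2\sqrt d$, a large $C$ makes $d$ large and gives
$$h\le\varepsilon\Lambda,\qquad(1-2\varepsilon)\Lambda/(\varepsilon h)\le J\le\sqrt d.$$

Both $\theta_i[t_j]$ and $\pi/2-\theta_i[t_j]$ are at least $\varepsilon\Lambda v_i$. Hence $\sin2\theta_i[t_j]\ge\varepsilon\Lambda v_i$. So Theorem 2, with parameter $\varepsilon$, applies to the first $d-1$ coordinates of $\theta[t_j]$ and $\theta[t_j+h]$. Their squared distance is $h^2(1-v_d^2)$, and $v_d\le2/\Lambda$ is small. We obtain distributions $\mu^j_\pm$ and a set $F_j$ such that:

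- at $t_j$, the $\chi^2$ divergence is at most $n^{-1-\varepsilon}\le\varepsilon^2/n$;
- at $t_j+h$, the probability of $F_j$ under $\mu_+^j$ exceeds that under $\mu_-^j$ by at least $1-\varepsilon$.

Define $\mu_0$ as follows. Choose an index $j$ and a sign uniformly, draw the first $d-1$ items from $\mu^j_\pm$, and let $X_d$ be an independent fair bit. Define $\mu_j$ in the same way, except that $X_d$ indicates the plus sign whenever index $j$ is chosen. With $e_0,e_1$ the point masses of item $d$,
$$\mu_j-\mu_0=\frac1{4J}(\mu_+^j-\mu_-^j)\otimes(e_1-e_0),\qquad\mu_0\ge\frac1{4J}\mu_-^j\otimes(e_0+e_1).$$
By data processing, a record at any $t\le t_j$ has $\chi^2$ divergence at most $\varepsilon^2/n$ between $\mu_j$ and $\mu_0$.

The concerns are about item $d$:
$$\varphi_j(x,y)=(x-\tfrac12)\mathbf 1\{y_{-d}\in F_j\}-2/d .$$
Under $\mu_0$ the excess is $-2/d$ everywhere, so the protocol outputs $\theta^1$ with probability at least $1-\varepsilon$. Under $\mu_j$ the start is safe, as its excess is at most $n^{-1/2}-2/d$. But every $t\ge t_j+h$ is unsafe under $\mu_j$, as its excess is at least $(1-\varepsilon)/(4J)-2/d>0$.

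Treat the output as an extra, final round. Say that $j$ is *skipped* if the first round using a position above $t_j$ uses one that is at least $t_j+h$. Under $\mu_j$ this has probability at most $\varepsilon$. The event is decided by at most $n$ records at positions $t\le t_j$. By the chain rule and Pinsker's inequality, its probability under $\mu_0$ is at most $2\varepsilon$.

So under $\mu_0$, for each $j$, with probability at least $1-3\varepsilon$ some actual round has its largest position in $(t_j,t_j+h)$. A position lies in at most $1+1/\varepsilon$ of these intervals. The expected number of rounds is therefore at least
$$\frac{(1-3\varepsilon)J}{1+1/\varepsilon}\ge\frac{(1-3\varepsilon)(1-2\varepsilon)}{(1+\varepsilon)(1+2\varepsilon)}R\ge(1-\eta)R.\qquad∎$$

### 7.2 Unrestricted protocols

A collector might hope to do better by leaving the segment, for instance by asking different respondents to report different items accurately. For the increase from 0.7 to 0.9, the range used in the experiments of [22], this saves at most a constant factor.

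**Theorem 5.** *Let all factors be 0.7 in $\theta^0$ and 0.9 in $\theta^1$. For every $n\ge2$ there is a family $\Phi$ with $\ln|\Phi|=O(d^2)$ such that the following holds. Every $(1/20,1/4)$-correct protocol with at most $n$ respondents uses at least $c\sqrt{d/\ln(nd)}-1$ rounds in expectation on the uniform distribution. Here $c>0$ is an absolute constant.*

The proof is in Appendix C. Together with Theorem 4(a), it shows that the optimal number of rounds in this setting is $\Theta(\sqrt{d/\ln n})$ whenever $d^{C}\le n\le e^{d/C}$, for a large constant $C$.

## 8 Conclusion and Future Direction

Given a safe start and a finite family of concerns, randomization factors can be fitted to the concerns without clean data and without assumptions on the correlations. The relevant distance between two settings is Euclidean in the angles $\arcsin(2p_i-1)$. In the ranges of Theorems 3 and 4, it determines both the worth of higher factors and the number of rounds needed to reach them safely along a segment.

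Several questions remain. When individual angles move far, we know the exponent only up to a constant factor. We do not know whether the constant $\pi/2$ holds for unrestricted protocols. Proposition 2 finds a maximal profile, which need not be the best one for a given utility function. Finally, our protocols search exhaustively over the family in Proposition 1, and it would be useful to identify concerns for which this search is efficient.

## Appendix

### A A polynomial for the lower bound

The function $\psi$ that defines WE also yields the hard distributions. The constant $2/\pi$ below is $\psi(0)$.

We use the Mergelyan–Runge theorem [10] in the following form. Let $K\subset\mathbb C$ be compact, and suppose its complement has two components, one containing $0$ and the other unbounded. Then every function continuous on $K$ and analytic in its interior is a uniform limit of Laurent polynomials.

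**Lemma 2.** *For every $\varepsilon\in(0,1)$ there are a real Laurent polynomial $\Pi$, numbers $T,\kappa>0$, and a circular arc $\Gamma$ from $-i$ to $i$ in the closed right half-plane, such that:*

*(a) $\Pi(1)=1$, and $|\Pi|\le1$ on the unit circle.*

*(b) $|\Pi(e^{-\zeta/T})\,e^{\zeta^2/2}|\le e^{-(1-\varepsilon)/2}$ on $\Gamma$.*

*(c) Write $\Pi(z)^m=\sum_jc_jz^j$. For all large $m$, the sum of $|c_j|$ over those $j$ with $c_j<0$ or $j>(2/\pi+\varepsilon)Tm$ is at most $e^{-\kappa m}$.*

*Proof.* Let $\Psi(\zeta)=\int_0^\zeta\psi$. The singularities of $\psi$ at $\pm i$ are logarithmic, and $\psi=O(|\zeta|^{-2})$ at infinity. So $\Psi$ is continuous on the closed half-plane, including $\infty$. By (3),
$$\operatorname{Re}\Psi(is)=\min(s^2,1)/2 .$$

Let $\Gamma$ be the part in the right half-plane of the circle through $\pm i$ with a large positive center. As the center grows, this arc approaches $\{is:|s|\ge1\}\cup\{\infty\}$ on the Riemann sphere. We can therefore fix $\Gamma$ so that $\operatorname{Re}\Psi\ge(1-\varepsilon/3)/2$ on it. Choose $\alpha>0$ with $\alpha|\zeta|^2\le\varepsilon/3$ on $\Gamma$, and put
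$$H(\zeta)=\exp\big(-\Psi(\zeta)-(1-\alpha)\zeta^2/2\big).$$
Then
$$|H(\zeta)e^{\zeta^2/2}|\le e^{-(1-2\varepsilon/3)/2}\ \text{ on }\Gamma,\qquad|H(is)|=e^{-\alpha s^2/2}\ \text{ for }|s|\le1 .$$
The identity $\psi(\zeta)=\frac2\pi-\zeta+\frac2\pi\zeta\arctan\zeta$ extends $H$ analytically to $|\zeta|<1$, with
$$\ln H(\zeta)=-2\zeta/\pi+\alpha\zeta^2/2+O(\zeta^3).$$

Let $K_0$ be the closed region between $\Gamma$ and $[-i,i]$, together with the disc $|\zeta|\le1/2$. Take $T=\max_{K_0}|\zeta|$, so that $\zeta\mapsto e^{-\zeta/T}$ is injective on $K_0$. Let $K$ be the union of its image and the unit circle. Since $K_0$ meets the imaginary axis exactly in $[-i,i]$, the complement of $K$ has the required two components.

Transfer $H$ to the image of $K_0$. On the rest of the unit circle, interpolate linearly in the angle between $H(i)$ and $H(-i)$. The modulus there is at most $e^{-\alpha/2}$.

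Approximate this function uniformly by Laurent polynomials. By conjugate symmetry we may take their coefficients real, and we may normalize their value at 1 to be 1. Their derivatives converge near $z=1$, which is an interior point of $K$. So a sufficiently good approximant $\Pi$ satisfies (b), and $\ell(x)=\ln\Pi(e^x)$ satisfies
$$|\ell'(0)-2T/\pi|<\varepsilon T/2,\qquad\ell''(0)>0 .$$
Moreover, $|\Pi|<1$ on the unit circle except at 1. In a fixed neighborhood of 1, this holds because $\ln|\Pi(e^{it})|$ is even and strictly concave. Elsewhere it follows from uniform convergence. This proves (a).

For (c), we use a tilted form of the local limit argument for convolution powers (compare [6]). By continuity there are $x_0,\kappa_0>0$ such that, for $|x|\le x_0$ and $|t|\le\pi$,
$$\ell''(x)>0,\qquad\ell'(x)\le(2/\pi+\varepsilon)T,\qquad|\Pi(e^{x+it})|\le\Pi(e^x)e^{-\kappa_0t^2}.$$
Cauchy's formula gives
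$$c_j=e^{m\ell(x)-jx}\cdot\frac1{2\pi}\int_{-\pi}^{\pi}\Big(\frac{\Pi(e^{x+it})}{\Pi(e^x)}\Big)^me^{-ijt}\,dt .$$

Suppose $j/m=\ell'(x)$ for some $|x|\le x_0$. Near $t=0$, the integrand is $\exp(-m\ell''(x)t^2/2+O(m|t|^3))$. The integral is then $(1+o(1))\sqrt{2\pi/(m\ell''(x))}$, uniformly in $x$. So $c_j>0$ for large $m$.

For any other $j$, take $x=x_0$ if $j/m>\ell'(x_0)$, and $x=-x_0$ otherwise. Then $|c_j|\le\exp(m[\ell(x)-x\ell'(x)])$. The bracket is negative by strict convexity and $\ell(0)=0$. There are only $O(m)$ coefficients, so (c) follows. ∎

### B Proof for Lemma 1

Let $U$ be the uniform distribution on $\{0,1\}^b$, and let $S_l$ be uniform on the strings of weight $l$. Write $*$ for convolution under XOR. A *code* is a list of $M$ strings, and $\mathcal C$ is its empirical distribution.

If the codewords are independent and uniform, then every nonnegative vector $\nu$ satisfies the standard covering bound
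$$E\,\big\|\mathcal C*\nu-\|\nu\|_1U\big\|_1\le\sqrt{2^b\|\nu\|_2^2/M}.\tag{5}$$
Indeed, each entry of $\mathcal C*\nu$ is an average of $M$ independent variables with mean $2^{-b}\|\nu\|_1$ and second moment $2^{-b}\|\nu\|_2^2$.

**Parameters.** Put $\varepsilon=\eta/100$, and take $\Pi,T,\kappa,\Gamma$ from Lemma 2. Let the exponents of $\Pi$ lie in $[-J,J]$. Implied constants below depend only on $\varepsilon$. We choose $c$ small and $C$ large in terms of them.

Put $p=(1+\rho)/2$, $q=1-p$, and
$$k_*=(1-10\varepsilon)\frac\pi2D_0,\quad L=\Big\lceil\frac{\sigma}{\rho Tk_*}\Big\rceil,\quad\lambda=\frac1{\rho LT},\quad k=\sigma\lambda,\quad m=\lfloor k^2\rfloor .$$
By the hypothesis, $k_*/(\rho\sigma)$ is as small as we wish. Hence $(1-\varepsilon)k_*\le k\le k_*$, and $\lambda/\rho=k/(\rho\sigma)$ is small. Also $k^2/\ln d$ is as large as we wish.

For $|j|\le Jm$, define
$$w_j=L(Jm+j)+\lceil4k\sigma/\rho\rceil .$$
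Since $\rho LTm\le k\sigma$ and $\sigma^2\le b/4$, we have
$$4k\sigma/\rho\le w_j\le O(k\sigma/\rho)\le\varepsilon b/2.\tag{6}$$

With $c_j$ the coefficients of $\Pi^m$, let $h=\sum_jc_jS_{w_j}$. This vector has sum 1, and $\|h\|_1\le1+2e^{-\kappa m}\le2$. By symmetry, $\mathbb Ph=\sum_lg_lS_l$, where $\sum g_l=1$ and $\sum|g_l|\le2$. Put $l_0=bq+\rho w_0$.

**Step 1: cancellation at small weights.** We claim that
$$|g_l|\le e^{-(1-2\varepsilon)k^2/2}\quad\text{for }l\le l_0.\tag{7}$$

The generating polynomial of the $g_l$ is
$$G(u)=N(u)\,\Pi(z^L)^m,\qquad z=\frac{q+pu}{p+qu},\qquad N(u)=(p+qu)^{b-w_0}(q+pu)^{w_0}.$$
The map $u\mapsto z$ is an automorphism of the unit disc, and $\frac{1-z}{1+z}=\rho\,\frac{1-u}{1+u}$.

For $\zeta$ in the region between $\Gamma$ and $[-i,i]$, let $y$ be the small solution of
$$\rho\tanh(y/2)=\tanh(\rho\lambda\zeta/2),$$
and put $u=e^{-y}$. Then $z^L=e^{-\zeta/T}$, $y=\lambda\zeta+O(\lambda^3)$, and $\operatorname{Re}y\ge0$.

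The polynomial $N$ generates a sum of independent bits with mean $l_0$ and variance $\sigma^2$. The cumulant generating function of each bit has third derivative $O(pq)$ near zero. Therefore
$$N(u)e^{l_0y}=\exp\big(\sigma^2y^2/2+O(\sigma^2\lambda^3)\big)=\exp\big(k^2\zeta^2/2+O(\lambda k^2)\big).\tag{8}$$

Write $g_l=\frac1{2\pi i}\oint G(u)u^{-l-1}du$, over the unit circle. Replace the arc corresponding to $\zeta\in[-i,i]$ by the path corresponding to $\Gamma$. Both lie within $O(\lambda)$ of $u=1$, so the integral is unchanged.

On the new path, $|u^{-l}|\le|e^{l_0y}|$. So (8) and Lemma 2(b) give
$$|G(u)u^{-l}|\le\exp\big(-(1-\varepsilon)k^2/2+O(1+\lambda k^2)\big).$$
On the rest of the circle, $|\Pi|\le1$, and $|N(e^{it})|=|p+qe^{it}|^b$ decreases in $|t|$. So (8) at $\zeta=\pm i$ gives the same bound there. The contour has length $O(1)$, which proves (7).

**Step 2: the two tails.** A string of weight $w_j$ has, under $\mathbb P$, an output weight with mean $bq+\rho w_j$ and variance $\sigma^2$. By (6), this mean lies between $bq+4k\sigma$ and $b/2-\rho b/4$.

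Since $k\le\sigma$, Bernstein's inequality bounds the probability of a weight below $bq$ by $e^{-3k^2}$. Hoeffding's inequality bounds that of a weight above $b/2$ by $e^{-\rho^2b/8}\le e^{-3k^2}$. Thus
$$\sum_{l<bq\ \text{or}\ l>b/2}|g_l|\le4e^{-3k^2}.\tag{9}$$

**Step 3: a code hides the remaining weights.** Let
$$M=\Big\lceil e^{4k^2}2^b\Big/\binom b{\lfloor l_0\rfloor}\Big\rceil .$$
By (5), there is a code of this size with
$$\sum_{l_0<l\le b/2}\|\mathcal C*S_l-U\|_1\le be^{-2k^2}.$$
Put $\Delta_0=\mathcal C*h-U$. It has sum zero, and
$$\mathbb P\Delta_0=\sum_lg_l(\mathcal C*S_l-U)=V+V',$$
where $V$ collects the terms with $bq\le l\le l_0$. By (9) and the choice of code, $\|V'\|_1\le10be^{-2k^2}$.

**Step 4: the code is visible under $\mathbb P'$.** Let $F$ be the set of strings within distance $l_0-\varepsilon k\sigma$ of a codeword. For $1\le l\le l_0\le b/2-\rho b/4$, we have $\binom b{l-1}\le e^{-\rho}\binom bl$. Since $\rho\sigma/k$ is large,
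$$U(F)\le2(b+1)\exp\big(4k^2-\rho(\varepsilon k\sigma-1)\big)\le e^{-k^2}.$$

Now let $j\le(2/\pi+\varepsilon)Tm$. Under $\mathbb P'$, a string of weight $w_j$ has an output weight with variance at most $\sigma^2$ and mean
$$l_0+\rho Lj-D_0\sigma(1-2w_j/b)\le l_0+(2/\pi+\varepsilon)k\sigma-(1-\varepsilon)D_0\sigma\le l_0-2\varepsilon k\sigma .$$
By Bernstein's inequality, this weight exceeds $l_0-\varepsilon k\sigma$ with probability at most $e^{-\varepsilon^2k^2/3}$. The other indices $j$ have total absolute mass at most $e^{-\kappa m}$.

It follows that $(\mathbb P'\Delta_0)(F)\ge1-e^{-\Omega(k^2)}$. Since $\Delta_0$ has sum zero,
$$2-e^{-\Omega(k^2)}\le\|\mathbb P'\Delta_0\|_1\le\|\Delta_0\|_1\le2+2e^{-\kappa m}.$$
So $\Delta=\Delta_0/\|\Delta_0\|_1$ satisfies $\|\mathbb P'\Delta\|_1\ge1-\eta/d$.

**Step 5: the distribution $B$.** For each integer $l\in[bq,l_0]$, take independent bits with mean $(l/b-q)/\rho$. Let $B_0$ be the average of these distributions. After $\mathbb P$, the component for $l$ has weight distribution $\mathrm{Bin}(b,l/b)$. Its mode is $l$, which therefore has probability at least $1/(b+1)$. Hence
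$$\mathbb PB_0\ge(b+1)^{-2}\sum_{bq\le l\le l_0}S_l .$$

Put $B=(\mathcal C*B_0+U+|\Delta|)/3$. Using (7) and $\|\Delta_0\|_1\le3$, we get the pointwise bounds
$$|V|\le3(b+1)^2e^{-(1-2\varepsilon)k^2/2}\,\mathbb PB,\qquad|\mathbb P\Delta_0|\le9\,\mathbb PB .$$
Considering separately the cases $|V|\ge|V'|$ and $|V|<|V'|$ gives
$$\frac{(\mathbb P\Delta_0)^2}{\mathbb PB}\le\frac{4V^2}{\mathbb PB}+18|V'| .$$
The sum over all strings is at most
$$36(b+1)^4e^{-(1-2\varepsilon)k^2}+180\,be^{-2k^2}\le e^{-(1-3\varepsilon)k^2}\le e^{-(1-25\varepsilon)\pi^2D_0^2/4}.$$
Since $\|\Delta_0\|_1\ge1$, the same bound holds for $\Delta$. ∎

### C Proof for Theorem 5

Let $b=d-1$ and $w=K\sqrt{d\ln(nd)}$, where $K$ is a large absolute constant. We may assume $w\le b/100$, since otherwise the claim is empty for small $c$.

For a profile $\theta$, let $\nu_\theta$ be the distribution of the flip pattern on the first $b$ items. Put $\iota_\theta(e)=\ln(2^b\nu_\theta(e))$. Under $\nu_\theta$, this is a sum of $b$ independent terms, each at most $\ln2$ and with second moment at most 1. Its mean $I(\theta)$ is nondecreasing in $\theta$, and
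$$I(\theta^0)<0.1b,\qquad I(\theta^1)>0.35b .$$
Choose $J=\lfloor b/(8w)\rfloor$ disjoint intervals $(I_j-w,I_j+w)$ inside $(0.1b,0.35b)$.

**Below the interval.** Take a random code of size $M=\lceil e^{I_j}\rceil$, and suppose $I(\theta)\le I_j-w$. Split $\nu_\theta$ according to whether $\iota_\theta\le I_j-w/2$. Apply (5) to the first part and the one-sided Bernstein inequality to the second. This gives
$$E\|\mathcal C*\nu_\theta-U\|_1\le e^{-w/4}+2e^{-w^2/(16b)}\le1/(100n).$$
Changing one codeword changes the norm by at most $2/M$. By McDiarmid's inequality, the norm exceeds $2/(100n)$ with probability at most $\exp(-M/(20000n^2))$.

We have $M\ge e^{0.1b}$ and $n\le e^{d/10000}$. So a union bound covers all such profiles whose angles are multiples of $1/(100nd)$, of which there are at most $(200nd)^d$. Rounding down and using (1), we obtain a code $\mathcal C_j$ with
$$\|\mathcal C_j*\nu_\theta-U\|_1\le3/(100n)\quad\text{whenever }I(\theta)\le I_j-w.\tag{10}$$

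**Above the interval.** Suppose $I(\theta)\ge I_j+w$. The set $H=\{e:\iota_\theta(e)\ge I_j+w/2\}$ is a halfspace of the cube, with at most $2^be^{-I_j-w/2}$ points. Chebyshev's inequality gives $\nu_\theta(H)\ge0.99$. Let $F_{j,H}$ be the union of the translates of $H$ by the codewords. Then
$$(\mathcal C_j*\nu_\theta)(F_{j,H})\ge0.99,\qquad U(F_{j,H})\le2e^{-w/2}\le0.01.\tag{11}$$

**Counting rounds.** For every $j$ and every halfspace $H$, include the following concern about item $d$:
$$\varphi(x,y)=(x-\tfrac12)\mathbf 1\{y_{-d}\in F_{j,H}\}-\tfrac1{10}.$$
The cube has $2^{O(d^2)}$ halfspaces, so $\ln|\Phi|=O(d^2)$.

Under the uniform distribution, the excess is $-1/10$ everywhere. So the protocol outputs $\theta^1$ with probability at least $3/4$.

Let $\mu_j$ make $X_d$ a fair bit, and draw the other items from $\mathcal C_j$ if $X_d=1$ and from $U$ otherwise. By (10), the start is safe under $\mu_j$. By (11), every profile with $I(\theta)\ge I_j+w$ has excess at least $0.98/4-1/10>0$.

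Again treat the output as a final round. Call $j$ skipped if the first round with a value of $I$ above $I_j-w$ has a value of at least $I_j+w$. Under $\mu_j$ this has probability at most $1/4$. By (10) and a coupling of at most $n$ records, its probability under the uniform distribution is at most $0.28$.

So for each $j$, with probability at least $0.47$, some actual round has its largest value of $I$ in the $j$-th interval. The intervals are disjoint. Hence the expected number of rounds is at least $0.47J=\Omega(\sqrt{d/\ln(nd)})$. ∎
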